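# Three, Five, or Seven: Coalitions of Friends in Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When matched players share rewards equally and care only about themselves, a matching that no pair wants to leave is stable against every coalition. We ask how much of this survives under the friendship utilities of Anshelevich, Bhardwaj, and Hoefer. For equal sharing and every friendship vector, we determine the largest coalition size against which a stable matching always exists. If friendship decays with distance at all, the answer is three. If each player gives all others the same weight $\alpha\in(0,1)$, the answer is five in general graphs and seven in bipartite graphs, whatever the value of $\alpha$. Only complete selfishness and complete altruism guarantee stability against all coalitions.

For uniform altruism, the price of stability up to these thresholds is the same as for pairs. The price of anarchy against coalitions of $k\ge2$ players is exactly $\max\{2/(1+\alpha),\,1+1/\lfloor k/2\rfloor\}$. Finally, we show that convex contribution games with equal sharing and tight budgets have a pairwise equilibrium for every friendship vector, and we determine their price of stability.

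## 1 Introduction

Matching theory can usually ignore coalitions of more than two players. If a group of selfish players profits from rematching, then each new couple in it would profit on its own. Thus excluding blocking pairs excludes all blocking coalitions.

This argument fails when players care about each other. A player may accept a worse partner because doing so lets two unmatched friends find partners. Two couples may exchange favors that neither would grant for nothing. Anshelevich, Bhardwaj, and Hoefer [3, 4] introduced a matching model with such other-regarding players. For equal reward sharing, they proved that pairwise stable matchings exist, and that friendship lowers the price of stability but leaves the price of anarchy at 2. They also remarked, for the related contribution games, that strong equilibria may cease to exist.

In this paper we ask *how many friends must coordinate before stability can become impossible*. One might expect the guarantee to fail as soon as two new couples can form together, or the critical size to grow as altruism tends to zero. For uniform altruism neither happens. The critical size is an absolute constant, and it depends on whether the market is two-sided.

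### 1.1 Stable Matching, Coalitions, and Contribution Games

**Stable Matching.** The players are the nodes of a finite connected graph $G=(V,E)$ with rewards $r_e\ge0$. Except in Section 4.4, sharing is equal: in a matching $M$, both endpoints of $e\in M$ receive $r_e$, and unmatched players receive 0. Let $R_v$ be the reward of $v$. Given a *friendship vector* $\vec\alpha$, that is, a sequence $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, player $v$ has utility
$$U_v=R_v+\sum_{u\ne v}\alpha_{uv}R_u,$$
where $\alpha_{uv}=\alpha_d$ if $u$ and $v$ are at distance $d$ in $G$. We speak of *uniform altruism* $\alpha$ if all $\alpha_d$ equal $\alpha$.

**Coalitions.** A coalition may drop edges incident to its members and add edges between its members, as long as the result is a matching. The other players do not react. The deviation is *improving* if every member's utility strictly increases. A matching is *$k$-stable* if no coalition of at most $k$ players has an improving deviation. It is *strongly stable* if this holds for all $k$. The stable matchings of [3] are the 2-stable ones.

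**Contribution Games.** In a convex contribution game (CCG) [6], each player $v$ divides a budget $B_v>0$ among its incident edges. Both endpoints of an edge $e$ receive $f_e(s,s')$, where $s$ and $s'$ are their contributions. The function $f_e$ is nondecreasing and convex in each argument, and it vanishes if either argument is 0. Now $R_v$ is the sum over the edges at $v$, and $U_v$ is as above. Budgets are *tight* if they must be spent in full. A *pairwise equilibrium* is a profile in which no set of one or two players has an improving deviation.

**Prices of Anarchy and Stability.** Welfare is $\sum_vR_v$. For a matching this is twice $w(M)=\sum_{e\in M}r_e$, and $M^*$ denotes a matching that maximizes it. The price of anarchy (stability) is the supremum of the ratio between the optimal welfare and that of the worst (best) stable outcome, over instances that have such an outcome.

### 1.2 Our Results

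Our main result covers every friendship vector.

**Theorem 1.** *With equal sharing, the largest $k$ for which every instance has a $k$-stable matching is as follows.*

| Friendship vector | General graphs | Bipartite graphs |
|---|:-:|:-:|
| $\alpha_d>\alpha_{d+1}$ for some $d$ | 3 | 3 |
| uniform, $0<\alpha<1$ | 5 | 7 |
| uniform, $\alpha\in\{0,1\}$ | $\infty$ | $\infty$ |

The first and last rows are proved in Section 2, and the middle row in Sections 3 and 4. We also show the following, again for equal sharing.

- For uniform altruism $\alpha\in(0,1)$, the price of stability of $k$-stable matchings is $\frac{2+2\alpha}{1+3\alpha}$ for $2\le k\le5$, and in bipartite graphs for $2\le k\le7$. This is the value obtained for pairs in [3]. For fixed rational $\alpha$, matchings meeting the bound can be found in polynomial time.

- For uniform altruism $\alpha\in(0,1]$ and every $k\ge2$, the price of anarchy of $k$-stable matchings is $\max\{\frac2{1+\alpha},\,1+\frac1{\lfloor k/2\rfloor}\}$. Neither altruism nor coordination alone improves on the factor 2, but together they do.

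- CCGs with tight budgets have a pairwise equilibrium for every $\vec\alpha$, and their price of stability is $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$. In [3], existence and this upper bound were shown under the assumption $\alpha_2=0$.

### 1.3 Related Work

Without friendship, equal sharing gives the correlated roommates problem, which always has a stable matching [1]. The closest work to ours is [3, 4], and improvement dynamics in that model are studied in [14]. Another way to raise welfare is to require a multiplicative gain from blocking pairs [5, 13]. The stability notions for matching in these papers concern pairs. Contribution games were introduced in [6].

Strong equilibrium is due to Aumann [7], and the price of anarchy against bounded coalitions to Andelman, Feldman, and Mansour [2]. Brânzei et al. [10] consider coalitions in matching with arbitrary additive externalities. They separate pairwise from setwise stability and prove hardness results. Our assumption that outsiders do not react is their "neutral" attitude. Altruism has also been studied in coalition formation games [15]. We are not aware of earlier thresholds on coalition size for matching with friendship.

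Our proofs use three known ideas. Maximizing a convex function of the weights in place of the weights themselves is familiar from set packing [8, 9]. The prices in Section 4 form an equilibrium of an assignment market [17] with nonlinear utilities [11], which can be computed by the algorithm of [12]. The last step in Section 5 is the usual averaging argument for short augmentations (see, e.g., [16]).

## 2 Coalitions with Friendship Utilities

We first put deviations into a standard form.

**Definition 1.** A **move** from $M$ is a nonempty matching $N\subseteq E\setminus M$. It adds $N$ and removes the edges of $M$ that meet $N$. Its **members** are the endpoints of the edges of $N$.

Removing an edge never raises a utility. So an improving deviation adds a nonempty set $N$ of edges, and then the move $N$ is improving for its members. Hence *$M$ is $k$-stable if and only if no move with at most $\lfloor k/2\rfloor$ edges is improving.*

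In particular, 2-stable matchings are 3-stable, and they exist for every $\vec\alpha$ by [3, Theorem 1]. If all $\alpha_d=0$, then each edge of an improving move is improving alone, so these matchings are strongly stable. If all $\alpha_d=1$, then every utility equals the welfare, so $M^*$ is strongly stable. This proves the last row of Theorem 1.

Throughout the paper we use
$$\gamma=\frac{\alpha_1+\alpha_2}{1+\alpha_1}\in[0,1],\qquad F(x,y)=\max\{x+\gamma y,\ y+\gamma x\}=x+y-(1-\gamma)\min\{x,y\}.$$
We write $b_v$ for the reward of $v$ before a move, $a_v$ for its reward afterwards, and $\Delta(N)$ for the change in $w$.

Under uniform altruism, $\gamma=\frac{2\alpha}{1+\alpha}$ and $U_v=(1-\alpha)R_v+2\alpha\,w(M)$. After division by $1+\alpha$, the gain of a member $v$ is therefore
$$g_v=(1-\gamma)(a_v-b_v)+\gamma\,\Delta(N).\tag{1}$$
For a single edge $uv\notin M$ this reads $g_u=r_{uv}-b_u-\gamma b_v$. Thus, under uniform altruism,
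$$\{uv\}\text{ is improving}\iff r_{uv}>F(b_u,b_v).\tag{2}$$

Some of our counterexamples have edges of reward 0. These rewards can be made small and positive, since each of the finitely many matchings is ruled out by strict inequalities.

### 2.1 Friendship that Decays with Distance

The price of stability bound of [3] ignores $\alpha_3,\alpha_4,\dots$. For coalitions, a single drop at any distance is decisive, because it lets two couples trade favors.

**Theorem 2.** *If $\alpha_d>\alpha_{d+1}$ for some $d\ge1$, then some bipartite instance has no 4-stable matching.*

*Proof.* For $i=1,2$, take a path $z_i,u_i,v_i$ with $r_{z_iu_i}=1+\epsilon$ and $r_{u_iv_i}=1$. If $d\ge2$, join $v_1$ to $v_2$ by a path of $d-1$ edges. If $d=1$, add the edges $u_1v_2$ and $u_2v_1$. All added edges have reward 0, and the graph is bipartite.

Every 2-stable matching contains both edges $z_iu_i$. Otherwise, adding a missing one would remove at most one edge, of reward at most 1, and both endpoints would gain at least $(1+\alpha_1)\epsilon$.

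From such a matching, consider the move $\{u_1v_1,u_2v_2\}$. In the limit $\epsilon\to0$ it transfers one unit of reward from each $z_i$ to $v_i$. Each $u_i$ then gains $\alpha_d-\alpha_{d+2}>0$. Each $v_i$ gains $(1-\alpha_2)+(\alpha_{d-1}-\alpha_{d+1})>0$ if $d\ge2$, and $1-\alpha_2>0$ if $d=1$. So the move is improving for small $\epsilon>0$. ∎

This proves the first row of Theorem 1.

## 3 Coalitions of Altruists in General Graphs

We obtain a 5-stable matching from one maximum-weight matching computation, after rescaling the rewards. We then show that no matching need withstand six players.

### 3.1 Rescaling the Rewards

By (2), a pair will give up two edges of reward $x$ exactly when the new edge has reward above $(1+\gamma)x$. We choose a scale on which this trade breaks even.

Assume $\gamma>0$ and put $\rho=1+\gamma$. Define $\phi(0)=0$ and $\phi(\rho^i)=2^i$ for $i\in\mathbb Z$, and interpolate linearly. The slope on $[\rho^i,\rho^{i+1}]$ is $(2/\rho)^i/\gamma$. Hence $\phi$ is an increasing convex bijection of $[0,\infty)$, and $\phi(\rho x)=2\phi(x)$. Let
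$$x\oplus y=\phi^{-1}\bigl(\phi(x)+\phi(y)\bigr).$$

**Lemma 1.** *For $x,y,t\ge0$:*

(a) $x\oplus y\le F(x,y)\le x+y$;

(b) $(x+t)\oplus y\le(x\oplus y)+t$;

(c) *if $x\ge y$, then* $(x+t)\oplus y\ge(x\oplus y)+\gamma t$;

(d) $x\oplus y\ge\frac\rho2(x+y)\ge\min\{x,y\}+\gamma\max\{x,y\}$.

*Proof.* We use that the increment of a convex function over an interval cannot decrease when the interval is shifted to the right. Put $z=x\oplus y$.

For (a), let $x\ge y$. Then $\phi(x+\gamma y)-\phi(x)\ge\phi(\rho y)-\phi(y)=\phi(y)$.

For (b), $z\ge x$ gives $\phi(z+t)-\phi(z)\ge\phi(x+t)-\phi(x)$.

For (c), we have $z\le\rho x$ and $\gamma\le\rho/2$, so
$$\phi(z+\gamma t)-\phi(z)\le\phi\bigl(\rho x+\tfrac{\rho t}2\bigr)-\phi(\rho x)=2\bigl(\phi(x+\tfrac t2)-\phi(x)\bigr)\le\phi(x+t)-\phi(x).$$

For (d), $\phi(\rho\frac{x+y}2)=2\phi(\frac{x+y}2)\le\phi(x)+\phi(y)$. The two sides of the second inequality differ by $(1-\gamma)|x-y|/2$. ∎

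Call a matching *$\phi$-optimal* if it maximizes $\sum_{e\in M}\phi(r_e)$. For fixed rational $\gamma$ and rational rewards, the numbers $\phi(r_e)$ are rationals of polynomial length. A $\phi$-optimal matching can therefore be found in polynomial time.

**Lemma 2.** *Let $M$ be $\phi$-optimal. Then $r_{uv}\le F(b_u,b_v)$ for all edges $uv\notin M$, and $w(M^*)\le\frac2{1+\gamma}w(M)$.*

*Proof.* Optimality gives $r_{uv}\le b_u\oplus b_v$, so the first claim follows from Lemma 1(a).

The graph $(V,M\cup M^*)$ is bipartite, and $M$ is a maximum-weight matching in it for the weights $\phi(r_e)$. Write an optimal dual solution as $(\phi(x_v))_{v\in V}$. Then $r_{uv}\le x_u\oplus x_v$ on $M\cup M^*$, with equality on $M$, and $x_v=0$ if $M$ misses $v$. By Lemma 1(a) and (d),
$$w(M^*)\le\sum_vx_v=\sum_{uv\in M}(x_u+x_v)\le\tfrac2\rho\,w(M).\qquad∎$$

### 3.2 Existence and Price of Stability

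**Theorem 3.** *Under uniform altruism $\alpha\in(0,1)$, every $\phi$-optimal matching is 5-stable. For $2\le k\le5$, the price of stability of $k$-stable matchings is $\frac2{1+\gamma}=\frac{2+2\alpha}{1+3\alpha}$.*

*Proof.* Let $M$ be $\phi$-optimal. By Lemma 2 and (2), no single edge is improving. Lemma 2 also gives $\Delta(\{e\})\le0$ for all $e\notin M$.

Consider a move $N=\{e_1,e_2\}$ whose edges have rewards $a_1,a_2$. We distinguish cases by the number of edges of $M$ that join $e_1$ to $e_2$.

**Case 1: no joining edge.** Here $\Delta(N)=\Delta(\{e_1\})+\Delta(\{e_2\})\le\Delta(\{e_1\})$. The endpoints of $e_1$ do no better than under the move $\{e_1\}$, so one of them does not gain.

**Case 2: two joining edges.** Let their rewards be $b_1\ge b_2$, and let $a_1\ge a_2$. The endpoint of $e_2$ whose old reward is $b_1$ gains
$$(a_2+\gamma a_1)-(b_1+\gamma b_2)\le(a_1\oplus a_2)-(b_1\oplus b_2)\le0,$$
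by Lemma 1(a), (d) and optimality.

**Case 3: one joining edge.** Write $e_i=u_iv_i$, where $v_1v_2\in M$ has reward $b$, and let $c_i=b_{u_i}$. By (1),
$$\begin{aligned}
g_{u_1}&=a_1-c_1+\gamma(a_2-c_2-b),\\
g_{v_1}&=a_1-b+\gamma(a_2-c_2-c_1),\\
g_{v_2}&=a_2-b+\gamma(a_1-c_1-c_2).
\end{aligned}$$
By optimality, each of the two numbers $\phi(a_i)-\phi(c_i)$ is at most $\phi(b)$, and so is their sum. Hence their positive parts sum to at most $\phi(b)$. So there are $x_1,x_2\ge0$ with
$$x_1\oplus x_2=b,\qquad a_i\le c_i\oplus x_i\quad(i=1,2).$$
By symmetry, assume $x_1\ge x_2$.

Suppose first that $c_2\le x_1$. We claim that $b-a_2\ge\gamma(x_1-c_2)$. If $c_2\ge x_2$, this follows from Lemma 1(c). If $c_2<x_2$, it follows from $b\ge x_2+\gamma x_1$ and $a_2\le x_2+\gamma c_2$, which hold by parts (d) and (a). Since $a_1-c_1\le x_1$, the claim gives $g_{v_2}\le0$.

Now suppose that $c_2>x_1$. Lemma 1(b) gives $a_2-c_2\le b-x_1$. If $c_1\ge x_1$, then $a_1\le c_1+\gamma x_1$, and so $g_{u_1}\le0$. If $c_1<x_1$, then $a_1\le x_1+\gamma c_1$, and so $g_{v_1}\le(1-\gamma)(x_1-b)\le0$.

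Thus $M$ is 5-stable, and Lemma 2 bounds the price of stability. For tightness we use the three-edge path of [3], with rewards $1,\,1+\gamma+\epsilon,\,1$. By (2), its only 2-stable matching is the middle edge. ∎

### 3.3 Coalitions of Six

**Theorem 4.** *For every uniform altruism $\alpha\in(0,1)$, some instance with eight players has no 6-stable matching.*

*Proof.* Since $0<\gamma<1$, we can choose first $s$ and then $m$ such that
$$1+\frac\gamma2<s<\frac{1+2\gamma}{1+\gamma},\qquad 1+\gamma<m<\frac{1+2\gamma s}{1+\gamma}.$$
Note that $1<s<m$. The graph consists of a triangle $u,v,z$, a path $u,x,y$, and leaves $v',x',y'$ attached to $v,x,y$. Its rewards are
$$r_{uv}=r_{xy}=m,\qquad r_{vz}=r_{ux}=s,\qquad r_{uz}=r_{vv'}=r_{xx'}=r_{yy'}=1.$$

Let $M$ be 2-stable. We use (2) to show that there are only two candidates for $M$.

- Suppose $ux\notin M$. Then $xy\in M$, since $m>F(1,1)$. If $uv\notin M$, then either $b_u,b_v\le1$, or $vz\in M$ and $u$ is unmatched. In both cases $\{uv\}$ is improving. Hence $M=M_1:=\{uv,xy\}$.
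- Suppose $ux\in M$. Then $yy'\in M$, since otherwise both its endpoints are unmatched. Also $vz\in M$, since otherwise $z$ is unmatched and $b_v\le1<s$. Hence $M=M_2:=\{vz,ux,yy'\}$.

From $M_1$, make the move $\{vz,ux,yy'\}$. Every member gains at least
$$(1-\gamma)(1-m)+\gamma(2s+1-2m)=1+2\gamma s-(1+\gamma)m>0.$$
From $M_2$, make the move $\{vv',uz,xx'\}$. Every member gains at least
$$(1-\gamma)(1-s)+\gamma(3-2s)=1+2\gamma-(1+\gamma)s>0.$$
Both moves have six members. ∎

## 4 Coalitions of Altruists in Bipartite Graphs

The odd cycle in Theorem 4 is necessary. To show this we replace the rescaled objective by a system of prices on the players. The prices serve only as a certificate, and no payments take place.

### 4.1 Supporting Prices

**Definition 2.** A vector $p\in\mathbb R_{\ge0}^V$ **supports** a matching $M$ if $r_{uv}\le F(p_u,p_v)$ for every edge, with equality on $M$, and $p_v=0$ for every unmatched $v$.

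**Lemma 3.** *If $G$ is bipartite and $\gamma>0$, then a supported matching exists. For rational data, one can be found in polynomial time.*

*Proof.* Let $L=\max_er_e/\gamma$. For $p\in[0,L]^V$, define edge weights
$$\psi_{uv}=r_{uv}+(1-\gamma)\min\{p_u,p_v\}\le L.$$
Let $Q(p)$ be the set of minimizers of $\sum_vq_v$ subject to $q\ge0$ and $q_u+q_v\ge\psi_{uv}$ for all edges. This set is nonempty and convex. It lies in $[0,L]^V$, because a coordinate above $L$ could be lowered.

The optimal value equals the maximum $\psi$-weight of a matching, which is continuous in $p$. So $Q$ has a closed graph, and Kakutani's theorem gives some $p\in Q(p)$. By complementary slackness, $p$ supports every matching of maximum $\psi$-weight.

For the algorithm, consider unit-demand bidders whose utility for each item is a continuous, strictly decreasing, piecewise linear function of its price. A competitive equilibrium is an assignment with nonnegative prices in which unsold items have price 0 and each bidder gets a best option, where buying nothing has utility 0. Dütting, Henzinger, and Weber [12] compute such an equilibrium in polynomial time.

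Take the two sides of $G$ as bidders and items. Give bidder $u$ the utility
$$h_{uv}(t)=\min\{r_{uv}-\gamma t,\ (r_{uv}-t)/\gamma\}$$
for item $v$ at price $t$, using $r_{uv}=-1$ for non-edges. We have $x\ge h_{uv}(t)$ if and only if $F(x,t)\ge r_{uv}$, and the equality cases coincide. So the equilibrium utilities and prices together support the equilibrium assignment. ∎

### 4.2 Existence and Price of Stability

The next lemma is the source of the number seven.

**Lemma 4.** *Under uniform altruism, every supported matching is 7-stable.*

*Proof.* Let $p$ support $M$, and let $N$ be a move with $|N|\le3$. We must find a member who does not gain.

Call an edge of $M$ *inner* if both its endpoints are members, and let $I$ be the set of inner edges. Then $|I|\le|N|$, and in the case of equality every member lies on an inner edge. For any edge $e=uv$, put $\mu(e)=\min\{p_u,p_v\}$. For a member $v$, put $\mu_v=\mu(f)$ if $v$ lies on an inner edge $f$, and $\mu_v=0$ otherwise. By Definition 2, every member satisfies
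$$b_v\ge p_v+\gamma\mu_v.\tag{3}$$

We first bound $\Delta(N)$. A new edge $uv$ has reward at most $p_u+p_v-(1-\gamma)\mu(uv)$, and an inner edge has exactly this reward. Every other removed edge contains just one member, and a member $v$ on no inner edge gives up $b_v\ge p_v$. The members' prices cancel, so
$$\Delta(N)\le(1-\gamma)D,\qquad\text{where }D=\sum_{f\in I}\mu(f)-\sum_{e\in N}\mu(e).\tag{4}$$

Orient each $e\in N$ from an endpoint of larger price, its *tail* $t(e)$, to the other endpoint, its *head*. Ties are broken arbitrarily. Then $a_{t(e)}\le p_{t(e)}+\gamma\mu(e)$. Together with (1), (3), and (4), this gives
$$g_{t(e)}\le\gamma(1-\gamma)\bigl(D+\mu(e)-\mu_{t(e)}\bigr).\tag{5}$$

Call an inner edge a *source* if both its endpoints are tails. There are at most three tails, so **there is at most one source**. Let $\sigma$ be its $\mu$-value, or 0 if there is no source.

For each other inner edge $f$, choose an edge $\iota(f)\in N$ whose head lies on $f$. The map $\iota$ is injective, and $\mu(f)\le\mu(\iota(f))$. Put $\ell(e)=\mu(f)$ if $e=\iota(f)$, and $\ell(e)=0$ if $e$ is not in the image of $\iota$. Then
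$$D=\sigma-\sum_{e\in N}\bigl(\mu(e)-\ell(e)\bigr),$$
and every term of the sum is nonnegative. Hence $D+\mu(e)\le\sigma+\ell(e)$ for each $e\in N$. By (5), it suffices to choose $\iota$ and $e$ so that
$$\sigma+\ell(e)\le\mu_{t(e)}.\tag{6}$$

**Case 1: no source.** If $\iota$ is not onto, any $e$ outside its image satisfies (6). Otherwise $|I|=|N|$, so every tail lies on an inner edge. Then $e=\iota(f)$ satisfies (6), where $f$ is an inner edge of smallest $\mu$-value.

**Case 2: one source.** Its endpoints are the tails of two edges $e_1,e_2$, and $\mu_{t(e_1)}=\mu_{t(e_2)}=\sigma$. If one of these edges is outside the image of $\iota$, it satisfies (6).

Otherwise $e_1=\iota(f_1)$ and $e_2=\iota(f_2)$ for two further inner edges. Then $|I|=|N|=3$, so the head of the third edge $e_3\in N$ lies on an inner edge. That edge is not the source, so we may assume it is $f_1$. Redefine $\iota(f_1)=e_3$. Now $e_1$ is outside the image and satisfies (6). ∎

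**Theorem 5.** *Under uniform altruism $\alpha\in(0,1)$, every bipartite instance has a 7-stable matching $M$ with $w(M^*)\le\frac{2+2\alpha}{1+3\alpha}w(M)$. For rational data it can be found in polynomial time. For $2\le k\le7$, this factor is the price of stability of $k$-stable matchings in bipartite graphs.*

*Proof.* Take $M$ and $p$ from Lemma 3. By Lemma 4, $M$ is 7-stable. Since $\frac{1+\gamma}2(x+y)\le F(x,y)\le x+y$, we have
$$w(M^*)\le\sum_vp_v\le\frac2{1+\gamma}w(M).$$
The path in the proof of Theorem 3 is bipartite and shows tightness. ∎

### 4.3 Coalitions of Eight

With four new edges a move can have two sources, and this is enough to destroy stability.

**Theorem 6.** *For every uniform altruism $\alpha\in(0,1)$, some path with eight players has no 8-stable matching.*

*Proof.* Since $\gamma^2<\gamma$, there is an $m$ with $1+\gamma<m<\frac{1+3\gamma}{1+\gamma}$. Give the path the rewards $1,m,1,0,1,m,1$. By (2), every 2-stable matching contains both edges of reward $m$. In the move consisting of the four edges of reward 1, every member gains at least
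$$(1-\gamma)(1-m)+\gamma(4-2m)=1+3\gamma-(1+\gamma)m>0.\qquad∎$$

Theorems 3–6 give the middle row of Theorem 1, whose proof is now complete.

**Discussion.** The last example is a prisoner's dilemma between two couples. Each couple can split up to provide partners for two unmatched players. Neither finds this worthwhile alone, but each would do it in return for the other doing so. By Theorem 5, no smaller coalition can make stability impossible in a two-sided market.

### 4.4 Unequal Reward Sharing

The guarantees of Theorems 3 and 5 need equal sharing. They fail under an arbitrarily small imbalance.

**Theorem 7.** *Fix uniform altruism $\alpha\in(0,1)$ and $R>1$. If the rewards of the two endpoints of an edge may differ by a factor $R$, then some path with six players has no 4-stable matching.*

*Proof.* Take the path $z_1,u_1,v_1,v_2,u_2,z_2$. The middle edge pays nothing. The edge $z_iu_i$ pays 1 to each endpoint, and $u_iv_i$ pays $t$ to $u_i$ and $Rt$ to $v_i$. Let $t$ be slightly below $t_0=\frac{1+\alpha}{1+\alpha R}$.

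Both $z_i$ and $u_i$ value the edge $z_iu_i$ at $1+\alpha$. They value $u_iv_i$ at no more than $t(1+\alpha R)<1+\alpha$. So every 2-stable matching contains both edges $z_iu_i$.

Consider the move $\{u_1v_1,u_2v_2\}$ at $t=t_0$. Each of the two switches raises welfare by
$$t_0(1+R)-2=\frac{(1-\alpha)(R-1)}{1+\alpha R}>0.$$
Player $u_i$ is indifferent to its own switch and gains from the other one. Player $v_i$ gains because both its reward and the welfare rise. By continuity, the move is improving for $t$ close to $t_0$. ∎

## 5 Price of Anarchy with Coalitions

We return to equal sharing. Against pairs, the price of anarchy is 2 for every friendship vector [3]. The next theorem gives its value under uniform altruism for every coalition size, including sizes at which existence is not guaranteed.

**Theorem 8.** *Fix uniform altruism $\alpha\in(0,1]$ and $k\ge2$, and let $j=\lfloor k/2\rfloor$. The price of anarchy of $k$-stable matchings is*
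$$\beta=\max\Bigl\{\frac2{1+\alpha},\ 1+\frac1j\Bigr\},$$
*and this value is attained on paths. For strongly stable matchings it is $\frac2{1+\alpha}$.*

The difficulty is that a welfare-increasing move can be vetoed by a member who would have to accept a worse partner. We show that a minimal counterexample has no such member.

*Proof.* Note that $\frac2{1+\alpha}=2-\gamma$. Suppose that $M$ is $k$-stable and $\delta=w(M^*)-\beta w(M)>0$. Discard all edges outside the symmetric difference of $M$ and $M^*$. This does not decrease $w(M^*)-\beta w(M)$. From now on, gains are defined by (1).

Consider all nonnegative reward vectors, bounded coordinatewise by the original one, such that

1. $w(M^*)-\beta w(M)\ge\delta$, and
2. no move $N\subseteq M^*$ with $|N|\le j$ is improving.

They form a nonempty compact set. Let $r$ be a vector in it that minimizes $w(M)$, and let $P$ be the set of edges of $M^*$ with positive reward. An improving move contains a positive edge, and it stays improving when its zero edges are omitted. So condition 2 needs to be checked only for $N\subseteq P$.

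**Claim.** *If $e\in P$ meets $f\in M$, then $r_e\ge r_f$.*

Suppose that $r_e<r_f$, where $f=uv$ and $e$ contains $u$. Let $e'$ be the edge of $P$ at $v$, if there is one. For a small $t>0$, lower $r_f$ and $r_{e'}$ by $t$, and lower $r_e$ by $(1-\gamma)t$. The set $P$ does not change. Condition 1 is preserved because $\beta\ge2-\gamma$. To check condition 2, let $N\subseteq P$ with $1\le|N|\le j$.

- If $N$ contains neither $e$ nor $e'$, the gains do not change.
- If $N$ contains $e'$ but not $e$, then $\Delta(N)$ does not change, and no member's difference $a_z-b_z$ increases. So no gain increases.
- If $N$ contains both, then $\Delta(N)$ falls by $(1-\gamma)t$. The only difference $a_z-b_z$ that increases is that of $u$, by $\gamma t$. By (1), no gain increases.
- If $N$ contains $e$ but not $e'$, then $N\setminus\{e\}$ does not meet $f$. Since $r_e<r_f$ still holds, $\Delta(N)<\Delta(N\setminus\{e\})$, where $\Delta(\emptyset)=0$. If $N=\{e\}$, then $u$ loses. Otherwise, if $N$ were improving, so would be $N\setminus\{e\}$, contrary to the first case.

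So condition 2 is preserved while $w(M)$ falls. This contradiction proves the claim.

By the claim, every member $z$ of a move $N\subseteq P$ has $a_z\ge b_z$. By (1) and condition 2, we get $\Delta(N)\le0$ whenever $|N|\le j$. The same then holds for all $N\subseteq M^*$ with $|N|\le j$.

Now consider a component of $M\cup M^*$ and number its $M^*$-edges consecutively. On a path, take all windows of $j$ consecutive indices, including those truncated at the ends. On a cycle with more than $j$ such edges, take all cyclic windows of length $j$. On a shorter cycle, take the whole set $j$ times. Each edge of $M^*$ lies in $j$ of these sets, and each edge of $M$ meets at most $j+1$ of them. Summing $\Delta(N)\le0$ gives $j\,w(M^*)\le(j+1)\,w(M)$, which contradicts condition 1.

**Tightness of the bound.** On the path with rewards $1,\,1,\,1-\gamma$, the middle edge is strongly stable. Indeed, neither outer edge is improving alone. If both are added, the player who drops from reward 1 to $1-\gamma$ gains $-(1-\gamma)\gamma+\gamma(1-\gamma)=0$. The welfare ratio is $2-\gamma$.

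On a path with $2j+1$ edges of reward 1, take the $j$ even-numbered edges. Every move with at most $j$ edges has $\Delta\le0$ and has a member with $a_z=b_z$. So this matching is $k$-stable, and the ratio is $1+1/j$.

The value for strongly stable matchings follows from the first example and the upper bound with $j\to\infty$. ∎

**Discussion.** For $\alpha\le1/3$, coalitions of four already give the same guarantee as coalitions of any size, and 4-stable matchings always exist. At $\alpha=1/3$, for example, they lower the price of anarchy from 2 to $3/2$, while the price of stability stays at $4/3$.

## 6 Contribution Games with Tight Budgets and General Friendship

With tight budgets, an unmatched player must leave its effort on some of its edges. Two partners can then abandon their common edge and collect this effort without its owners' consent. In effect, a pair can carry out a move with two new edges. The $\phi$-optimal matching withstands these deviations too, and here the friendship vector may be arbitrary.

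**Theorem 9.** *For every friendship vector, every CCG with equal sharing and tight budgets has a pairwise equilibrium. The price of stability is $\frac2{1+\gamma}=\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$.*

*Proof.* For $\alpha_1=0$, existence and the upper bound are in [3, Section 6]. So assume $\gamma>0$. Put $r_{uv}=f_{uv}(B_u,B_v)$, and let $M$ be $\phi$-optimal. Let each matched player put its budget on its matching edge, and let each unmatched player spread its budget evenly, as in [3]. By Lemma 2, edges between unmatched players have $r_e=0$. So this profile pays exactly the rewards of $M$.

**Reduction to pure deviations.** If the endpoints of $e$ contribute fractions $x$ and $y$ of their budgets, convexity bounds its reward by $r_exy$. Equality holds in our profile. Since utilities are nondecreasing in the edge rewards, it suffices to treat the game with rewards $r_exy$.

Utilities in that game are expectations: each player independently picks one incident edge according to its budget fractions, and an edge pays if both endpoints pick it. The paying edges always form a matching. Hence the optimal welfare is that of $M^*$, and Lemma 2 gives the welfare bound. To exclude a deviation of a pair $u,v$, it suffices to show either that $g_u\le0$ for all their pure choices, or that $g_u+g_v\le0$ for all their pure choices. Here $g$ denotes the change in utility divided by $1+\alpha_1$.

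On this scale, $u$ values a unit of reward on one of its own edges at 1. It values a unit on any other edge $vz$ at
$$c_u(vz)=\frac{\alpha_{uv}+\alpha_{uz}}{1+\alpha_1}\in[0,1].$$

Suppose that $v$ picks $vz\notin M$ and that $z$ does not deviate. The edge then pays $t=r_{vz}/\deg(z)$ if $z$ is unmatched, and $t=0$ otherwise. For unmatched $z$, Lemma 2 gives $r_{vz}\le b_v$. Thus $t\le b_v$, which excludes unilateral deviations. Moreover, $t\le b_v/2$ unless $z$ is a leaf.

If in addition $z$ is unmatched and $u\ne z$ is a neighbor of $v$, then
$$c_u(vz)\,t\le\gamma r_{vz}.\tag{7}$$
Indeed, if $z$ is not adjacent to $u$, then $c_u(vz)=\gamma$. If it is, then $c_u(vz)\le2\gamma$ and $\deg(z)\ge2$.

**Case 1: $u$ and $v$ are not adjacent.** The effects of their choices add up, so by symmetry we consider only that of $v$. It has no effect if $v$ is unmatched or keeps its matching edge $f$. Otherwise $v$ picks some $vz\ne f$, which changes $g_u+g_v$ by
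$$\bigl(1+c_u(vz)\bigr)t-\bigl(1+c_u(f)\bigr)b_v.$$
If $z$ is not a leaf, this is at most $2t-b_v\le0$. If $z$ is a leaf, it is at least as far from $u$ as the partner of $v$ is. Then $c_u(vz)\le c_u(f)$, and the change is again at most 0.

**Case 2: $uv\in E\setminus M$.** Assume $b_u\ge b_v$. We show that $g_u\le0$. Before the deviation, the edges at $v$ are worth at least $\gamma b_v$ to $u$. If both players pick $uv$, then $g_u\le r_{uv}-b_u-\gamma b_v\le0$ by Lemma 2.

Otherwise $uv$ pays nothing, and the edges at $u$ pay at most $b_u$. Either $v$ keeps its matching edge, or by (7) the edges at $v$ are now worth at most $\gamma b_v$ to $u$. So $g_u\le0$.

**Case 3: $uv\in M$.** Let $b=r_{uv}$. If either player leaves $uv$, the loss of this edge contributes $-2b$ to $g_u+g_v$. If both pick edges to the same node, that node is not a leaf. Each of the two edges then contributes at most $2\cdot b/2=b$, so $g_u+g_v\le0$.

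Otherwise, let $a_1,a_2$ be the values $r_e$ of the edges they pick, with 0 in place of an edge that does not lead to an unmatched node. The edges that do lead to unmatched nodes could replace $uv$ in $M$, so $a_1\oplus a_2\le b$. By (7) and Lemma 1(d),
$$g_u+g_v\le(1+\gamma)(a_1+a_2)-2b\le2(a_1\oplus a_2)-2b\le0.$$

The profile is therefore a pairwise equilibrium.

**Tightness of the bound.** There is nothing to prove for $\gamma=1$. For $0\le\gamma<1$, take a three-edge path with unit budgets and reward functions $xy,\ mxy,\ xy$, where $1+\gamma<m<2$. Over the pure choices of the two middle players, the scaled utility of each takes the values $m$, $1$, $\gamma$, and $1+\gamma$. The value $m$ occurs only when both pick the middle edge. From any other profile, both therefore gain by moving their whole budgets there. The only pairwise equilibrium has welfare ratio $2/m$, and we let $m$ tend to $1+\gamma$. ∎
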